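# The Global Landscape of Penalized Empirical Likelihood and the Mixing Time of Metropolis Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian penalized empirical likelihood (BPEL) handles many moment conditions by penalizing the Lagrange multipliers, and it replaces nonconvex optimization by Markov chain Monte Carlo (MCMC). The cost of sampling depends on the barriers of the criterion far from the true parameter. We ask how high these barriers are and what the penalty does to them. For light-tailed models with finitely many informative moments and up to exponentially many irrelevant ones, we determine the criterion uniformly over the parameter space. It is a Huber-type function whose linear part is set by the extremes of the data. The number of moments $r$ and a vanishing tuning parameter $\nu$ enter that part only through an effective dimension, equal to $\min(r,\nu^{-2})$ up to a logarithm. Hence the penalty acts as a temperature: it lowers all barriers by a common, at most polylogarithmic, factor. We deduce the exact exponential order of the mixing time of random walk Metropolis, the limit of the estimator under misspecification, and a lower bound on the number of selected moments. In an identified linear Gaussian instrumental variable model the mixing time exceeds $\exp(n/\log n)$, whereas heavy-tailed proposals mix in polynomial time.

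## 1 Introduction

Empirical likelihood (EL; Owen, 2001) provides likelihood-type inference for models specified by moment conditions, and it can be combined with a prior (Lazar, 2003). When the moments are numerous, they can be relaxed (Shi, 2016) or their Lagrange multipliers can be penalized (Chang et al., 2018). Chang, Tang and Zhu (2024), hereafter CTZ, build a posterior from the resulting penalized EL (PEL). They propose sampling from it as a way to avoid the local optima that trap numerical optimizers. For fixed data they prove that the Metropolis–Hastings (M-H) chain converges, without giving a rate.

A rate requires the shape of the criterion on the whole parameter space. The polynomial bounds of Belloni and Chernozhukov (2009) concern chains confined to the region where the posterior is nearly Gaussian. Outside that region, lower bounds on the EL criterion are given by Chang et al. (2013), Liang and Chen (2023), and Proposition 2 of CTZ. Such bounds yield consistency, but they do not show where the wells are or how deep they are.

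The difficulty is that, for unbounded estimating functions, the criterion divided by $n$ typically tends to zero everywhere. Schennach (2007) observes that EL meets a false constraint by loading weight on extreme observations, and proves that it is then not $n^{1/2}$-consistent for any pseudo-true value. The closest work to ours is Ghosh and Chaudhuri (2019). For one unpenalized constraint with mean $\mu\neq0$, at a fixed parameter value, they show that the negative log-EL ratio is asymptotic to $n|\mu|$ divided by the size of the sample extreme. They point out that their method does not readily extend to several constraints.

We answer the following question: *how high are the barriers of the BPEL posterior, and how do they depend on the number of moments and on the penalty?* We work in a class of models that contains the main simulation designs of CTZ.

Our main contribution is a uniform approximation of the criterion with the exact leading constant. It covers penalized and unpenalized EL, from fixed $r$ to exponentially large $r$. The new mechanism is that irrelevant moments prevent the weights from concentrating on fewer than about $k_n$ observations, where $k_n$ is the effective dimension. The criterion is therefore governed by the extremes of a sample of size $n/k_n$. Three consequences follow.

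1. The logarithm of the mixing time of the small-step M-H chain has an explicit leading term.
2. Under misspecification, the estimator converges to a pseudo-true value determined by the mean and the tails of the estimating function.
3. Away from the truth, PEL selects many irrelevant moments.

Section 2 sets up the framework, and Section 3 works out two examples. Section 4 states the theorems, and Section 5 discusses their limits. The proofs are in the supplementary material.

*Notation.* Write $[q]=\{1,\dots,q\}$, and let $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ be the usual vector norms. The indicator function is $I(\cdot)$, the sample average is $\mathbb E_n$, and the total variation distance is $\mathcal D_{\rm TV}$. We write $a\ll b$ for $a/b\to0$, and "w.p.a.1" for "with probability approaching one". Positive constants $c$ and $C$ do not depend on $n$ and may change between uses.

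## 2 Methodology

### 2.1 Penalized Empirical Likelihood

Let $x_i=(\xi_i,z_i)$, $i\in[n]$, be independent copies of $(\xi,z)\in\mathbb R^D\times\mathbb R^{r-d}$, and let $\Theta\subset\mathbb R^p$ be compact. Consider the estimating function
$$
g(x;\theta)=\{f(\xi;\theta)^\top,\ e(\xi;\theta)z^\top\}^\top\in\mathbb R^r ,\tag{1}
$$
where $f$ has $d$ components, $e$ is scalar, and $z$ is centered and independent of $\xi$. The dimensions $p,d,D$, the functions $f,e$ and the law of $\xi$ are fixed. The number $r\ge d$ may grow with $n$.

In an instrumental variable (IV) model, $e$ is the residual, $f$ is the residual times the relevant instruments, and $z$ collects the irrelevant instruments. The procedure does not know which are which. The case $r=d$ is an ordinary fixed-dimensional moment model. Put
$$
\mu(\theta)=\mathbb E\{f(\xi;\theta)\},\qquad V(\theta)=\mathbb E\{f(\xi;\theta)f(\xi;\theta)^\top\}.
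$$
We do not assume that $\mu$ has a zero.

Let $\hat\Lambda_n(\theta)=\{\lambda\in\mathbb R^r:1+\lambda^\top g(x_i;\theta)>0\text{ for all }i\}$. For $\nu=\nu_n\in[0,1]$, define
$$
F_n(\lambda;\theta)=\mathbb E_n\log\{1+\lambda^\top g(x_i;\theta)\}-\nu|\lambda|_1,\qquad L_n(\theta)=\sup_{\lambda\in\hat\Lambda_n(\theta)}F_n(\lambda;\theta).
$$
This is the criterion of CTZ with the $L_1$ penalty used in their computations and with the full domain of the logarithm. The choice $\nu=0$ gives ordinary EL. A PEL estimator minimizes $L_n$. For a prior $\pi_0$, the BPEL posterior $\Pi_n^\dagger$ has density
$$
\pi^\dagger(\theta)\propto\pi_0(\theta)\exp\{-nL_n(\theta)\}I(\theta\in\Theta).
$$

### 2.2 The Effective Dimension and the Limiting Landscape

Let $k(s)=s\{1+\log(r/s)\}$, and define
$$
s_n=\min(r,\lceil\nu^{-2}\rceil),\qquad k_n=k(s_n),\qquad m_n=n/k_n ,\tag{2}
$$
with $s_n=r$ when $\nu=0$. We call $k_n$ the effective dimension, and we require $m_n\to\infty$. For ordinary EL this means $r\ll n$. For any $r\geq2$ it holds when $\nu\gg n^{-1/2}(\log r)^{1/2}$, so it holds throughout the range of tuning parameters in the theory of CTZ.

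Suppose that the density of $\xi$ decays like $\exp\{-J(\xi)\}$ with $J$ homogeneous of degree $\kappa$. Suppose also that $f$ behaves at infinity like a function $f_\infty$ that is homogeneous of degree $b$. Section 4.1 makes both requirements precise. Define
$$
\mathcal K_\theta={\rm conv}\{f_\infty(\xi;\theta):J(\xi)\le1\},\qquad a(t)=(\log t)^{b/\kappa},\qquad a_n=a(m_n).
$$
Informally, $a(t)\mathcal K_\theta$ is the convex hull of $t$ independent copies of $f(\xi;\theta)$. See Davis et al. (1988) for such limit sets.

Theorem 1 shows that $L_n$ is approximated by
$$
\Psi_n(\theta)=\max\Big\{\lambda^\top\mu(\theta)-\tfrac12\lambda^\top V(\theta)\lambda-\nu|\lambda|_1:\ \lambda\in\mathbb R^d,\ \min_{y\in\mathcal K_\theta}(1+a_n\lambda^\top y)\ge0\Big\}.\tag{3}
$$
For $d=1$, $\nu=0$, $V=1$ and $\mathcal K_\theta=[-1,1]$, this is Huber's loss of $\mu(\theta)$ with threshold $1/a_n$. In general, its linear part is $U(\theta)/a_n$ as $\nu\to0$, where
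$$
U(\theta)=\inf\{t>0:-\mu(\theta)\in t\mathcal K_\theta\}.\tag{4}
$$
We call $U$ the landscape. It depends on neither $r$ nor $\nu$.

### 2.3 Sampling and Barriers

On the logarithmic scale, the posterior is a Gibbs measure with energy $\bar U=U-\min_\Theta U$ and inverse temperature
$$
\beta_n=n/a_n .
$$
Let $\mathcal H(\theta,\vartheta)$ be the infimum, over continuous paths in $\Theta$ from $\theta$ to $\vartheta$, of the maximum of $\bar U$ along the path. The critical depth, familiar from simulated annealing (Holley and Stroock, 1988; Holley et al., 1989), is
$$
H=\sup_{\theta,\vartheta\in\Theta}\{\mathcal H(\theta,\vartheta)-\bar U(\theta)-\bar U(\vartheta)\}\ge0.\tag{5}
$$

Let $P$ be the M-H kernel for $\pi^\dagger$ with proposal density $\phi(\cdot\,|\,\cdot)$, where proposals outside $\Theta$ are rejected. This is Algorithm 1 of CTZ. Its mixing time is
$$
t_{\rm mix}=\min\Big\{t:\sup_{\theta\in\Theta}\mathcal D_{\rm TV}\{P^t(\theta,\cdot),\Pi_n^\dagger\}\le1/4\Big\}.
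$$
CTZ use the proposal $\mathcal N(\theta,\sigma^2I_p)$ with $\sigma^2=C(n\log r)^{-1}$. For every fixed $C$, Theorem 3 gives
$$
t_{\rm mix}=\exp\bigg[\{H+o_{\rm p}(1)\}\frac{n}{\{\log(n/k_n)\}^{b/\kappa}}\bigg].\tag{6}
$$
To this order, the penalty has no effect until $\nu$ exceeds $r^{-1/2}$. Beyond that point it lowers the barriers, but $\beta_n$ never falls below $n/(\log n)^{b/\kappa}$.

## 3 Examples

### 3.1 Gaussian Instrumental Variable Models

Let $\xi\sim\mathcal N(0,I_D)$, and let $w$ consist of its first $d$ coordinates. Take $f=ew$ with $e=c_\theta^\top\xi$, where $c_\theta$ is Lipschitz in $\theta$ and $e$ is never a linear function of $w$ alone. Then $J(\xi)=|\xi|_2^2/2$, $b=\kappa=2$ and $a_n=\log m_n$.

The vector $\mu(\theta)$ consists of the first $d$ coordinates of $c_\theta$. The largest eigenvalue of a symmetrized rank-one matrix gives
$$
\max_{|\xi|_2^2\le2}(c_\theta^\top\xi)(u^\top w)=u^\top\mu(\theta)+|c_\theta|_2|u|_2\qquad(u\in\mathbb R^d).
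$$
Thus $\mathcal K_\theta$ is the ball with center $\mu(\theta)$ and radius $|c_\theta|_2$, and
$$
U(\theta)=\frac{\rho(\theta)}{1-\rho(\theta)},\qquad\rho(\theta)=\frac{|\mu(\theta)|_2}{|c_\theta|_2}.\tag{7}
$$
Here $\rho(\theta)$ is the multiple correlation between the residual and the instruments. If some instruments are invalid, Corollary 2 shows that PEL converges to the minimizer of $\rho$ when this is unique. That minimizer is the population limited information maximum likelihood value.

The design in Section 3.1 of CTZ has $\theta_0=(0.5,0.5)^\top$, standard Gaussian instruments, $d=4$, and
$$
y=\hbar(\mathbf u^\top\theta_0)+e^{(0)},\qquad u_1=\tfrac12(w_1+w_2)+e^{(1)},\qquad u_2=\tfrac12(w_3+w_4)+e^{(2)} .
$$
The errors are Gaussian and independent of the instruments, with variances $0.43$, $0.34$ and $0.34$. The covariance of $e^{(0)}$ with each other error is $0.3$, and ${\rm cov}(e^{(1)},e^{(2)})=0.09$. We take $\Theta=[-3,4]^2$, the square from which CTZ start their chains.

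### 3.2 The Linear Link

Let $\hbar(v)=v$, and write $t_1=\theta_1+\theta_2-1$ and $t_2=\theta_1-\theta_2$. Then (7) holds with
$$
\rho^2(\theta)=\frac{0.25(t_1^2+t_2^2)}{0.43-0.6t_1+0.465t_1^2+0.375t_2^2}.
$$
We have $U(\theta_0)=0$. At the corner $(4,4)$ we have $\rho^2=12.25/19.015$, so $U<4.07$.

Every path in $\Theta$ between these two points meets the segment $t_1=3.5$, $|t_2|\le3.5$. On this segment $\rho^2$ decreases in $t_2^2$, so $\rho^2\ge6.125/8.62$ and $U>5.36$. Hence $H>1.29$, and (6) gives
$$
t_{\rm mix}\ge\exp(1.29\,n/\log n)\quad\text{w.p.a.1}
$$
whenever $\nu\to0$ and $m_n\to\infty$. This happens although the model is identified and its two-stage least squares criterion is convex.

### 3.3 The Sine Link

Let $\hbar(v)=\sin v$. Now $f_\infty=e^{(0)}w$, so $U(\theta)=|\mu(\theta)|_2/\sqrt{0.43}$. With $\Sigma={\rm var}(\mathbf u)$, Stein's identity gives
$$
\mu(\theta)={\rm cov}(w,\mathbf u)\{\theta_0\exp(-\theta_0^\top\Sigma\theta_0/2)-\theta\exp(-\theta^\top\Sigma\theta/2)\}.
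$$
Since $\theta_0^\top\Sigma\theta_0=0.465$, the zeros of $U$ are the points $t\theta_0$ with $\log t=0.2325(t^2-1)$. There are exactly two solutions, $t=1$ and $t\approx1.99$. Thus this design is not globally identified on $\Theta$, and again $H>0$.

## 4 Theoretical Analysis

### 4.1 Properties of the Penalized Empirical Likelihood

We use the following regularity conditions, which are discussed in Section A.

**Condition 1.** The vector $\xi$ has a density of the form $\exp[-\{1+o(1)\}J(\xi)]$ as $|\xi|_2\to\infty$. The function $J$ is continuous and positive away from the origin. For some $\kappa>0$, it satisfies $J(t\xi)=t^\kappa J(\xi)$ for all $t\ge0$.

**Condition 2.** (a) For some $K\ge1$ and $W(\xi)=K(1+|\xi|_2)^K$, we have $|e|\le W$ and $|f|_2\le|e|W$. Both $e$ and $f$ are $W(\xi)$-Lipschitz in $\theta$.

(b) For some $b>0$, $t^{-b}f(t\xi;\theta)\to f_\infty(\xi;\theta)$ as $t\to\infty$, uniformly over $\theta\in\Theta$ and over $\xi$ in bounded sets. The limit is continuous, and the origin is interior to $\mathcal K_\theta$ for every $\theta$.

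**Condition 3.** If $r>d$, the eigenvalues of ${\rm var}(z)$ are uniformly bounded away from zero and infinity, and one of the following holds.

(a) The vector $z$ is Gaussian.

(b) Its coordinates are independent and uniformly sub-Gaussian, and $\log(k_n/s_n)\ll\log m_n$.

**Theorem 1.** *Assume Conditions 1–3 and $m_n\to\infty$. For every $\varepsilon>0$ there is $\eta>0$ such that, w.p.a.1,*
$$
|L_n(\theta)-\Psi_n(\theta)|\le\varepsilon\Psi_n(\theta)+m_n^{-\eta}\qquad\text{for all }\theta\in\Theta .
$$

The function $\Psi_n$ vanishes where $|\mu(\theta)|_\infty\le\nu$. It agrees with the usual penalized quadratic approximation until the multiplier reaches order $1/a_n$, and it grows linearly afterwards. The additive error is smaller than every power of $1/a_n$, so the theorem resolves this transition as well as the linear part.

**Corollary 1.** *Under the conditions of Theorem 1, if $\nu\to0$, then $U$ is continuous and*
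$$
\sup_{\theta\in\Theta}|a_nL_n(\theta)-U(\theta)|=o_{\rm p}(1).
$$

CTZ interpret the support of the optimal multiplier as a set of selected moments, and they leave open how this selection behaves away from the truth. The next theorem shows that the selected set is large there.

**Theorem 2.** *Assume the conditions of Corollary 1, and fix $\varepsilon,\delta>0$. Then, w.p.a.1, for every $\theta$ with $U(\theta)\ge\varepsilon$, every maximizer of $F_n(\cdot\,;\theta)$ has more than $s_nm_n^{-\delta}$ nonzero components.*

For example, if $r\ge n$ and $\nu=n^{-\alpha}$ with $0<\alpha<1/2$, more than $n^{2\alpha-\delta}$ moments are selected. All but at most $d$ of them have mean zero at every parameter value.

### 4.2 Properties of the Posterior Distribution and the Algorithm

**Condition 4.** The set $\Theta$ is convex with nonempty interior, and $\pi_0$ is bounded away from zero and infinity on $\Theta$.

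**Corollary 2.** *Assume Conditions 1–4, $m_n\to\infty$ and $\nu\to0$. Then*
$$
\sup_{\theta\in\Theta}|\beta_n^{-1}\log\pi^\dagger(\theta)+\bar U(\theta)|=o_{\rm p}(1).
$$
*If $U$ has a unique minimizer $\theta_*$, then every PEL estimator and the posterior mean converge to $\theta_*$ in probability.*

For $r=d$ and $\nu=0$, this identifies, under our tail conditions, the limit of the misspecified EL estimator studied by Schennach (2007).

**Theorem 3.** *Assume the conditions of Corollary 2. In (i) and (ii), the proposal is $\mathcal N(\theta,\sigma_n^2I_p)$.*

*(i) If $\beta_n\sigma_n^2\to0$ and $\log(1/\sigma_n)\ll\beta_n$, then $\beta_n^{-1}\log t_{\rm mix}\to H$ in probability.*

*(ii) If $H>0$, there is $c>0$ such that, for any sequence $\sigma_n>0$,*
$$
t_{\rm mix}\ge c\exp\{c\min(\beta_n,\sigma_n^{-2})\}\quad\text{w.p.a.1}.
$$

*(iii) For any proposal with $\phi_*=\inf_{\theta,\vartheta\in\Theta}\phi(\vartheta\,|\,\theta)>0$, we have $t_{\rm mix}\le Cn^{3p}/\phi_*$ w.p.a.1.*

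When $H>0$, part (ii) shows that a Gaussian random walk can mix in polynomial time only if its step size is at least of order $(\log n)^{-1/2}$. A Student $t_3$ random walk with scale $\sigma_n\le1$ has $\phi_*\ge c\sigma_n^3$. By part (iii), it mixes in polynomial time even at the scale $\sigma_n^2=C(n\log r)^{-1}$.

## 5 Discussion

In the range of tuning parameters for which the theory of BPEL was developed, the penalty changes the temperature of the posterior and leaves its limiting landscape unchanged. When that landscape has a barrier, a Gaussian random walk with small steps is trapped, and heavy-tailed proposals provide a remedy.

Our results have several limits.

- They require $m_n\to\infty$. The simulations of CTZ use smaller tuning parameters, for which $m_n$ is not large. Section 3 therefore concerns their designs under their asymptotic tuning, and it does not predict their tables.
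- When $H=0$, Theorem 3(i) gives only $t_{\rm mix}=\exp\{o_{\rm p}(\beta_n)\}$.
- Polynomial tails and a growing number of informative moments are not covered. Neither are components of $f$ with different growth degrees, as arise from a constant instrument.

---

# Supplementary Material

We write $g_i,f_i,e_i,W_i$ for the values at the $i$th observation, and we often suppress $\theta$. We split $\lambda\in\mathbb R^r$ as $(\lambda_f,\lambda_z)$ according to (1). For $s\in[r]$, let
$$
\Lambda_s=\{\lambda\in\mathbb R^r:|\lambda|_2\le1,\ |\lambda|_1\le s^{1/2}\},\qquad \|y\|_*=\sup\{\lambda_z^\top y:(0,\lambda_z)\in\Lambda_{s_n}\}.
$$
By (2), $\nu s_n^{1/2}\le\sqrt2$. If $s_n<r$, then also $\nu s_n^{1/2}\ge1$.

Let $h_\theta(u)=\max_{y\in\mathcal K_\theta}u^\top y$. This function is jointly continuous in $(u,\theta)$. Condition 2(b) and compactness give $c_0>0$ such that
$$
c_0|u|_2\le h_\theta(u)\le C|u|_2.\tag{S1}
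$$
The constraint in (3) reads $a_nh_\theta(-\lambda)\le1$.

For a standard Gaussian vector $G$, let ${\rm gw}(T)=\mathbb E\sup_{v\in T}G^\top v$. We use three published facts.

**(F1)** $c\,k(s)^{1/2}\le{\rm gw}(\Lambda_s)\le Ck(s)^{1/2}$ (Plan and Vershynin, 2013).

**(F2)** If a centered process satisfies $\|Y_v-Y_{v'}\|_{\psi_2}\le A|v-v'|_2$ on $T$, then $\mathbb E\sup_TY_v\le CA\,{\rm gw}(T)$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. This is Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3).

**(F3)** Let $T=-T$. If a matrix $X$ has $q$ independent, isotropic, uniformly sub-Gaussian rows, then
$$
\mathbb E\sup_{v\in T}\big||Xv|_2-q^{1/2}|v|_2\big|\le C\,{\rm gw}(T).
$$
If $X$ has independent standard Gaussian entries and $N$ is a norm with $N\le A|\cdot|_2$, then
$$
\mathbb E\sup_{v\in T}|N(Xv)-\mathbb EN(Xv)|\le CA\,{\rm gw}(T).
$$
See Vershynin (2018, Theorems 9.1.1 and 11.1.5).

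## A Discussion of the Technical Conditions

Condition 1 covers Gaussian, Laplace and other Weibull-type tails. It implies that $W(\xi)$ has moments of all orders.

The bound $|f|_2\le|e|W$ is automatic in IV models whose relevant instruments grow polynomially in $\xi$. It ensures that an observation with a large effect on the informative moments also affects the irrelevant ones. When $r=d$, one may take $e\equiv1$. The interior requirement in Condition 2(b) says that $f$ is unbounded at the same rate in every direction.

The rate restriction in Condition 3(b) always holds for ordinary EL. It also holds for polynomially growing $r$ with $\nu=n^{-\alpha}$ and $0<\alpha<1/2$.

## B Proof of Theorem 1

We need three lemmas, whose proofs are in Section G.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there are $\delta\in(0,1)$ and an integer $M$ such that, for all large $t$, there exist Borel sets $S,B_1,\dots,B_M\subset\mathbb R^D$ with the following properties.*

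*(i) $\mathbb P(\xi\in S)\le t^{-1-\delta}$, and $u^\top f(\xi;\theta)\le(1+\varepsilon)a(t)h_\theta(u)$ for all $\xi\notin S$ and all $(u,\theta)$.*

*(ii) $\mathbb P(\xi\in B_l)\ge t^{-1+\delta}$, and $W\le(\log t)^C$ on $B_l$. For each $(u,\theta)$ there is $l$ such that $u^\top f(\xi;\theta)\ge(1-\varepsilon)a(t)h_\theta(u)$ for all $\xi\in B_l$.*

**Lemma 2.** *Let $s'\in[r]$ be a sequence with $m'=n/k(s')\to\infty$.*

*(i) For every fixed Lipschitz function $\chi$ with $\chi(0)=0$,*
$$
\sup_{\theta\in\Theta,\,\lambda\in\Lambda_{s'}}|(\mathbb E_n-\mathbb E)\chi(\lambda^\top g_i)|=O_{\rm p}(m'^{-1/2}).
$$

*(ii) Fix $\varepsilon\in(0,1)$. Then, w.p.a.1, all $\theta\in\Theta$ and $\lambda\in\Lambda_{s'}\cap\hat\Lambda_n(\theta)$ satisfy*
$$
a(m')h_\theta(-\lambda_f)\le(1+\varepsilon)/(1-\varepsilon).
$$

**Lemma 3.** *Fix $\eta>0$. Then, w.p.a.1, all $\theta\in\Theta$ and $q\in[0,\infty)^n$ with $\mathbb E_nq_i\le1$ and $|\mathbb E_n(q_ig_i)|_\infty\le\nu$ satisfy*
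$$
\mathbb E_n(q_i^2e_i^2)\le m_n^{1+\eta}.
$$

By Lemma 1(ii), $u^\top f$ is not almost surely zero when $u\ne0$. Hence $V(\theta)$ is positive definite and $\mathbb Ee^2>0$. By continuity, both statements hold uniformly on $\Theta$. Fix $\varepsilon\in(0,1)$ and put $\varrho=(1+\varepsilon)/(1-\varepsilon)$.

*Step 1: location of the multiplier.* Let $\psi(x)=|x|-\log(1+|x|)$. This function is nonnegative, convex and Lipschitz, and $\psi(x)\ge x^2/2-|x|^3/3$. Moreover, $\log(1+x)\le x-\psi(x)$ for $x>-1$. Lemma 2(i) with $\chi(x)=x-\psi(x)$ therefore gives
$$
F_n(\lambda;\theta)\le\lambda_f^\top\mu-\mathbb E\psi(\lambda^\top g)-\nu|\lambda|_1+O_{\rm p}(m'^{-1/2}),\tag{S2}
$$
uniformly over $\theta$ and $\lambda\in\Lambda_{s'}\cap\hat\Lambda_n(\theta)$.

Take $s'=s_n$. By Lemma 2(ii) and (S1), $|\lambda_f|_2\le C/a_n\to0$ on this set w.p.a.1. A boundary point of $\Lambda_{s_n}$ satisfies $\nu|\lambda|_1\ge1$ or $|\lambda|_2=1$. In the second case,
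$$
\mathbb E(\lambda^\top g)^2=\lambda_f^\top V\lambda_f+\mathbb E(e^2)\,\lambda_z^\top{\rm var}(z)\lambda_z\ge c,\qquad\mathbb E(\lambda^\top g)^4\le C,
$$
so $\mathbb E\psi(\lambda^\top g)\ge c$ by the Paley–Zygmund inequality.

Thus, w.p.a.1, $F_n<0$ on $\partial\Lambda_{s_n}\cap\hat\Lambda_n(\theta)$ for all $\theta$. Since $F_n$ is concave in $\lambda$ and $F_n(0;\theta)=0$, it is also negative outside $\Lambda_{s_n}$. Extended by $-\infty$ off $\hat\Lambda_n(\theta)$, it is upper semicontinuous. Consequently, w.p.a.1,
$$
\text{for every }\theta\text{, a maximizer }\hat\lambda(\theta)\text{ exists, and every maximizer lies in }\Lambda_{s_n}.\tag{S3}
$$

*Step 2: upper bound.* Apply Jensen's inequality conditionally on $\xi$. For $|\lambda_f|_2\le C/a_n$ and large $n$,
$$
\mathbb E\psi(\lambda^\top g)\ge\mathbb E\psi(\lambda_f^\top f)\ge\tfrac12(1-\varepsilon)\lambda_f^\top V\lambda_f .
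$$
By Lemma 2(ii), $\lambda=\hat\lambda_f/\varrho$ satisfies the constraint in (3). Hence (S2) yields, uniformly in $\theta$,
$$
\begin{aligned}
L_n(\theta)&\le\varrho\Big\{\lambda^\top\mu-\frac{1+\varepsilon}2\lambda^\top V\lambda-\nu|\lambda|_1\Big\}+O_{\rm p}(m_n^{-1/2})\\
&\le\varrho\Psi_n(\theta)+O_{\rm p}(m_n^{-1/2}).
\end{aligned}\tag{S4}
$$

*Step 3: the most extreme observations contribute little.* Put $q_i=(1+\hat\lambda^\top g_i)^{-1}$. The optimality conditions give
$$
|\mathbb E_n(q_ig_i)|_\infty\le\nu,\qquad \hat\lambda^\top\mathbb E_n(q_ig_i)=\nu|\hat\lambda|_1 .
$$
Since $q_i(1+\hat\lambda^\top g_i)=1$, it follows that
$$
\mathbb E_nq_i=1-\nu|\hat\lambda|_1\le1,\qquad L_n(\theta)=\mathbb E_n(q_i-1-\log q_i).\tag{S5}
$$

Take $S$ and $\delta$ from Lemma 1 with $t=m_n$. Since $W$ has all moments, Hölder's inequality gives $\mathbb E\{W^2I(\xi\in S)\}\le Cm_n^{-1-3\delta/4}$. Condition 2(a), the Cauchy–Schwarz inequality and Lemma 3 with $\eta=\delta/2$ now give, uniformly in $\theta$,
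$$
\mathbb E_n\{q_i|f_i|_2I(\xi_i\in S)\}\le\big[\mathbb E_n(q_i^2e_i^2)\,\mathbb E_n\{W_i^2I(\xi_i\in S)\}\big]^{1/2}=O_{\rm p}(m_n^{-\delta/8}).\tag{S6}
$$

*Step 4: lower bound.* Let $\lambda\in\mathbb R^d$ attain the maximum in (3). Put
$$
\tilde\lambda=\lambda/(1+2\varepsilon),\qquad y_i=\tilde\lambda^\top f_i\,I(\xi_i\notin S).
$$
By Lemma 1(i), $y_i\ge-(1+\varepsilon)/(1+2\varepsilon)>-1$. Hence $\log(1+y_i)\ge y_i-y_i^2/2-C|y_i|^3$, with $C$ depending on $\varepsilon$.

The inequality $\log\{q(1+y)\}\le q(1+y)-1$, together with (S5) and (S6), gives
$$
\begin{aligned}
L_n(\theta)&\ge\mathbb E_n\log(1+y_i)-\mathbb E_n(q_iy_i)\\
&\ge\mathbb E_n\big(y_i-\tfrac12y_i^2-C|y_i|^3\big)-\nu|\tilde\lambda|_1-O_{\rm p}(m_n^{-\delta/8}).
\end{aligned}
$$
Lemma 2(i) with $\chi(x)=x$ and the bound on $\mathbb E\{W^2I(\xi\in S)\}$ give $\mathbb E_ny_i=\tilde\lambda^\top\mu+O_{\rm p}(m_n^{-1/2})$. The uniform law of large numbers applies to $f_if_i^\top$, and $|\tilde\lambda|_2\le C/a_n\to0$. Therefore, w.p.a.1,
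$$
\mathbb E_n\big(\tfrac12y_i^2+C|y_i|^3\big)\le\tfrac12(1+2\varepsilon)\tilde\lambda^\top V\tilde\lambda\qquad\text{for all }\theta .
$$
Combining these bounds, we obtain, uniformly in $\theta$,
$$
L_n(\theta)\ge(1+2\varepsilon)^{-1}\Psi_n(\theta)-O_{\rm p}(m_n^{-\delta/8}).
$$
Since $\varepsilon$ is arbitrary, this and (S4) prove the theorem, with $\eta=\delta/9$. $\Box$

## C Proof of Corollary 1

By the duality between gauges and support functions,
$$
U(\theta)=\max\{u^\top\mu(\theta):h_\theta(-u)\le1\}=\max_{|u|_2=1}\frac{u^\top\mu(\theta)}{h_\theta(-u)}.\tag{S7}
$$
Thus $U$ is continuous. Substituting $\lambda=u/a_n$ in (3) and using (S1) gives
$$
\sup_\theta|a_n\Psi_n(\theta)-U(\theta)|\le C(a_n^{-1}+\nu)\to0.
$$
Since $a_nm_n^{-\eta}\to0$ for every $\eta>0$, Theorem 1 gives the result. $\Box$

## D Proof of Theorem 2

Let $s'=\lfloor s_nm_n^{-\delta}\rfloor$. By passing to subsequences, we may treat the cases $s'=0$ and $s'\ge1$ separately. If $s'=0$, it suffices to note that, by Corollary 1, $L_n>0$ on $\{U\ge\varepsilon\}$ w.p.a.1.

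Suppose that $s'\ge1$. Since $k(\cdot)$ is increasing on $(0,r]$,
$$
k(s')\le k_nm_n^{-\delta}(1+\delta\log m_n).
$$
Hence $m'=n/k(s')\ge m_n^{1+\delta/2}$ for large $n$.

By (S3) and the Cauchy–Schwarz inequality, a maximizer with at most $s'$ nonzero components lies in $\Lambda_{s'}$. Fix $\varepsilon'\in(0,1)$. Uniformly over all $\theta$ having such a maximizer, (S2), (S7) and Lemma 2(ii) give
$$
a_nL_n(\theta)\le\frac{1+\varepsilon'}{1-\varepsilon'}(1+\delta/2)^{-b/\kappa}\,U(\theta)+o_{\rm p}(1).
$$
For small $\varepsilon'$, the coefficient of $U(\theta)$ is less than one. By Corollary 1, w.p.a.1 no such $\theta$ has $U(\theta)\ge\varepsilon$. $\Box$

## E Proof of Corollary 2

Since $k_n\ge1$, we have $\beta_n\ge n/(\log n)^{b/\kappa}\to\infty$. By Condition 4, the set $\{\bar U<\varepsilon\}$ has positive volume for every $\varepsilon>0$. Corollary 1 therefore implies
$$
\beta_n^{-1}\log\int_\Theta\pi_0(\theta)\exp\{-nL_n(\theta)\}\,{\rm d}\theta\to-\min_\Theta U
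$$
in probability. Together with Corollary 1, this gives the first assertion.

If $\theta_*$ is the unique minimizer, the posterior mass outside any neighborhood of $\theta_*$ tends to zero. As $\Theta$ is bounded, the posterior mean converges to $\theta_*$. The minimizers of $L_n$ converge to $\theta_*$ by the uniform convergence in Corollary 1. $\Box$

## F Proof of Theorem 3

The arguments in Sections F.1 and F.2 adapt those of Holley and Stroock (1988) and Holley et al. (1989) to a random walk whose target is known only on the logarithmic scale.

Write $\beta,\sigma,\pi,\Pi$ for $\beta_n,\sigma_n,\pi^\dagger,\Pi_n^\dagger$, and fix $\varepsilon>0$. By Corollary 2, we may work on the event that
$$
\exp\{-\beta(\bar U+\varepsilon)\}\le\pi\le\exp\{-\beta(\bar U-\varepsilon)\}\quad\text{on }\Theta.\tag{S8}
$$
Choose $\omega\in(0,1]$ such that $|U(u)-U(v)|\le\varepsilon$ whenever $|u-v|_2\le\omega$. By convexity, a ball of radius $t\le1$ centered in $\Theta$ meets $\Theta$ in a set of volume at least $ct^p$. Constants may depend on $\varepsilon$, but not on $\sigma$ or on the data.

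### F.1 The lower bounds in parts (i) and (ii)

If $H=0$, the lower bound in (i) follows from $t_{\rm mix}\ge1$. Let $H>0$ and $\varepsilon<H/6$. Choose $\theta$ and $\vartheta$ with
$$
\ell:=\bar U(\theta)+\bar U(\vartheta)+H-\varepsilon<\mathcal H(\theta,\vartheta).
$$
Let $A$ be the path component of $\{\bar U<\ell\}$ that contains $\theta$. It contains the $\omega$-neighborhood of $\theta$ in $\Theta$, and it is disjoint from that of $\vartheta$. Hence
$$
\min\{\Pi(A),\Pi(\Theta\setminus A)\}\ge c\exp[-\beta\{\bar U(\theta)+\bar U(\vartheta)+2\varepsilon\}].
$$

If $u\in A$ and $v\in\Theta\setminus A$, the segment between them contains a point where $\bar U\ge\ell$. If also $|u-v|_2\le\omega$, then both endpoints lie in $\{\bar U\ge\ell-\varepsilon\}$. This set has posterior mass at most $C\exp\{-\beta(\ell-2\varepsilon)\}$.

Let $A_*$ be whichever of $A$ and $\Theta\setminus A$ has mass at most $1/2$. Separating short steps from long ones gives
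$$
\Phi:=\frac1{\Pi(A_*)}\int_{A_*}P(u,\Theta\setminus A_*)\pi(u)\,{\rm d}u\le C\exp\{-\beta(H-5\varepsilon)\}+C\exp\{-\omega^2/(4\sigma^2)\}.
$$

Start the chain from $\Pi$ conditioned on $A_*$. Its law at each step is dominated by $\Pi/\Pi(A_*)$, so it leaves $A_*$ within $t$ steps with probability at most $t\Phi$. Its distance from $\Pi$ at time $t$ is therefore at least $1/2-t\Phi$. Thus $t_{\rm mix}\ge1/(4\Phi)$, which proves (ii).

If $\beta\sigma^2\to0$, the second term in the bound on $\Phi$ is negligible. Letting $\varepsilon\downarrow0$ gives the lower bound in (i).

### F.2 The upper bound in part (i)

Here $\sigma\le\omega$ for large $n$. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I_p)$ density. The Dirichlet form of the chain is
$$
\mathcal E(\varphi)=\frac12\iint_{\Theta^2}\{\varphi(u)-\varphi(v)\}^2\min\{\pi(u),\pi(v)\}\phi_\sigma(u-v)\,{\rm d}u\,{\rm d}v .
$$
Cover $\Theta$ by finitely many cells $Q_j=\{u\in\Theta:|u-\theta_j|_2<\omega/2\}$ with $\theta_j\in\Theta$. Set
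$$
D_{jl}=\int_{Q_j}\int_{Q_l}\{\varphi(u)-\varphi(v)\}^2\,{\rm d}u\,{\rm d}v .
$$

For $u,v\in Q_j$, let $N=\lceil\omega/\sigma\rceil$ and $u_i=u+i(v-u)/N$. These points lie in $Q_j$, and the map $(u,v)\mapsto(u_i,u_{i+1})$ has Jacobian $N^{-p}$. The Cauchy–Schwarz inequality and (S8) give
$$
\begin{aligned}
D_{jj}&\le N^{p+2}\iint_{Q_j^2}\{\varphi(u)-\varphi(v)\}^2I(|u-v|_2\le\sigma)\,{\rm d}u\,{\rm d}v\\
&\le C\sigma^{-2}\exp[\beta\{\bar U(\theta_j)+2\varepsilon\}]\,\mathcal E(\varphi).
\end{aligned}
$$
If $Q_j$ and $Q_l$ intersect, their intersection has positive volume. Averaging over an intermediate point in it gives $D_{il}\le C(D_{ij}+D_{ll})$.

Given $i$ and $l$, take a path from $\theta_i$ to $\theta_l$ on which $\bar U\le\mathcal H(\theta_i,\theta_l)+\varepsilon$. The cells that meet this path contain a chain of intersecting cells from $Q_i$ to $Q_l$. Each of them satisfies $\bar U(\theta_j)\le\mathcal H(\theta_i,\theta_l)+2\varepsilon$. Hence
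$$
D_{il}\le C\sigma^{-2}\exp[\beta\{\mathcal H(\theta_i,\theta_l)+4\varepsilon\}]\,\mathcal E(\varphi).
$$
By (S8) and (5),
$$
\begin{aligned}
{\rm var}_\Pi(\varphi)&\le\sum_{i,l}\exp[-\beta\{\bar U(\theta_i)+\bar U(\theta_l)-4\varepsilon\}]D_{il}\\
&\le C\sigma^{-2}\exp\{\beta(H+8\varepsilon)\}\,\mathcal E(\varphi).
\end{aligned}
$$
The spectral gap $\Delta$ of $P$ is therefore at least $c\sigma^2\exp\{-\beta(H+8\varepsilon)\}$.

The kernels $\min\{\pi(u),\pi(v)\}$ and $\phi_\sigma(u-v)$ are positive semidefinite, so their product is too. Rejections add a nonnegative multiplication operator. Thus $P$ is positive semidefinite on $L_2(\Pi)$, and it contracts centered functions by the factor $1-\Delta$.

It remains to handle a start from a point. A proposal lands in $\Theta$ within distance $\sigma$ with probability at least $c$. By (S8), it is then accepted with probability at least $\exp(-3\beta\varepsilon)$. Hence the first acceptance occurs within $C\exp(3\beta\varepsilon)$ steps with probability at least $7/8$.

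The first accepted point is independent of the waiting time. Its Lebesgue density is at most $C\sigma^{-p}\exp(3\beta\varepsilon)$, so its density with respect to $\Pi$ is at most $\exp(C\beta)$. After $t$ further steps, its distance from $\Pi$ is at most $\exp(C\beta)(1-\Delta)^t$. Therefore
$$
t_{\rm mix}\le C\beta\sigma^{-2}\exp\{\beta(H+8\varepsilon)\}.
$$
Since $\log(1/\sigma)\ll\beta$ and $\varepsilon$ is arbitrary, part (i) follows.

### F.3 Proof of part (iii)

As for the independence sampler (Mengersen and Tweedie, 1996), we have
$$
P(u,{\rm d}v)\ge\frac{\phi_*\,\pi(v)}{\sup_\Theta\pi}\,{\rm d}v .
$$
Doeblin's bound gives $t_{\rm mix}\le C\sup_\Theta\pi/\phi_*$. It remains to show that $\sup_\Theta\pi\le Cn^{3p}$ w.p.a.1.

For $\lambda\in\Lambda_{s_n}$,
$$
|\lambda^\top\{g_i(\theta)-g_i(\vartheta)\}|\le W_i(1+\|z_i\|_*)|\theta-\vartheta|_2 .
$$
By (F1) and (F2), $\sum_i\mathbb E\{W_i(1+\|z_i\|_*)\}\le Cnk_n^{1/2}\le Cn^{3/2}$. Thus, w.p.a.1, the left side is at most $1/n$ for all $i$ whenever $|\theta-\vartheta|_2\le n^{-3}$.

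For such a pair, (S3) shows that $\lambda=(1-1/n)\hat\lambda(\vartheta)$ satisfies
$$
1+\lambda^\top g_i(\theta)\ge(1-1/n)\{1+\hat\lambda(\vartheta)^\top g_i(\vartheta)\}.
$$
Hence $L_n(\theta)\ge L_n(\vartheta)+\log(1-1/n)$. By symmetry, $n|L_n(\theta)-L_n(\vartheta)|\le2$. So $\pi$ varies by a bounded factor on each ball of radius $n^{-3}$ in $\Theta$. Integrating over such a ball gives $\sup_\Theta\pi\le Cn^{3p}$. $\Box$

## G Proofs of Auxiliary Lemmas

### G.1 Proof of Lemma 1

Let $R=(\log t)^{1/\kappa}$, so that $a(t)=R^b$. By its definition, $f_\infty$ is homogeneous of degree $b$. Since $J(\xi)\ge c|\xi|_2^\kappa$, the function $\exp(-\omega J)$ is integrable for every $\omega>0$. Condition 1 then gives
$$
\mathbb P\{J(\xi)>y\}\le\exp[-\{1+o(1)\}y]\qquad(y\to\infty).
$$

Choose $\delta\in(0,1/2)$ with $(1+2\delta)^{b/\kappa}<1+\varepsilon$, and let $S=\{J>(1+2\delta)\log t\}$. This set has the required probability. For $\xi\notin S$, Condition 2(b) applied to $\xi/R$ gives
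$$
u^\top f(\xi;\theta)/a(t)\le(1+2\delta)^{b/\kappa}h_\theta(u)+o(1)|u|_2
$$
uniformly. Together with (S1), this proves (i) for this $\delta$ and for any smaller one.

The compact set $\{J\le1\}$ is the closure of the open set $\{0<J<1\}$. By the uniform continuity of $f_\infty$, there are closed balls $O_1,\dots,O_M\subset\{0<J<1\}$ of positive radius with the following property. For every $\xi_*\in\{J\le1\}$ there is $l$ such that
$$
|f_\infty(\xi;\theta)-f_\infty(\xi_*;\theta)|_2\le c_0\varepsilon/2\qquad\text{for all }\xi\in O_l,\ \theta\in\Theta .
$$
Put $B_l=RO_l$, and take $\xi_*$ to maximize $u^\top f_\infty(\cdot\,;\theta)$ on $\{J\le1\}$. Condition 2(b) and (S1) give the inequality in (ii). The bound on $W$ follows from $|\xi|_2\le CR$ on $B_l$.

Finally, decrease $\delta$ so that $J\le1-2\delta$ on every $O_l$. These balls avoid the origin, so the density of $\xi$ is at least $t^{-1+\delta}$ on $B_l$ for large $t$. The volume of $B_l$ tends to infinity, which completes the proof. $\Box$

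### G.2 Proof of Lemma 2

(i) By symmetrization and the contraction inequality, the expected supremum is at most
$$
Cn^{-1}\,\mathbb E\sup_{\theta,\lambda}\Big|\sum_i\epsilon_i\lambda^\top g_i(\theta)\Big|,
$$
where the $\epsilon_i$ are independent random signs. The absolute value can be dropped because $\Lambda_{s'}$ is symmetric.

Conditionally on the $\xi_i$, the summands are independent and centered. By Conditions 2(a) and 3, their increments have sub-Gaussian norm at most $CW_i^2(|\theta-\theta'|_2+|\lambda-\lambda'|_2)$. By (F1), ${\rm gw}(\Theta\times\Lambda_{s'})\le Ck(s')^{1/2}$. Hence (F2) bounds the expected supremum by
$$
Cn^{-1}k(s')^{1/2}\,\mathbb E\Big(\sum_iW_i^4\Big)^{1/2}\le Cm'^{-1/2}.
$$

(ii) Apply Lemma 1 with $t=m'$, and let $n_l$ be the number of $\xi_i$ in $B_l$. This count is binomial with mean at least $k(s')m'^\delta\to\infty$. Hence $n_l\ge k(s')m'^\delta/2$ for all $l$ w.p.a.1.

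Conditionally on such $\xi_i$, (F2) gives
$$
\mathbb E\sup_{\theta,\,\lambda\in\Lambda_{s'}}\bigg|\frac1{n_l}\sum_{i:\,\xi_i\in B_l}e_i(\theta)\lambda_z^\top z_i\bigg|\le C(\log m')^C\{k(s')/n_l\}^{1/2}\to0 .
$$
So all $M$ suprema are at most $\varepsilon$ w.p.a.1.

Given $\theta$ and $\lambda\in\Lambda_{s'}\cap\hat\Lambda_n(\theta)$, choose $l$ from Lemma 1(ii) with $u=-\lambda_f$. Averaging the inequalities $1+\lambda^\top g_i>0$ over the observations in $B_l$ gives
$$
0<1-(1-\varepsilon)a(m')h_\theta(-\lambda_f)+\varepsilon ,
$$
as required. $\Box$

### G.3 Proof of Lemma 3

Write $s,k,m$ for $s_n,k_n,m_n$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $k\le m^{\eta/2}$.* Here $n\le m^{1+\eta/2}$. Since $W$ has all moments, $\max_iW_i^2\le m^{\eta/2}$ w.p.a.1. Also $\mathbb E_nq_i\le1$ implies $\mathbb E_nq_i^2\le n$. Hence $\mathbb E_n(q_i^2e_i^2)\le m^{1+\eta}$.

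*Case 2: $k>m^{\eta/2}$.* Let $Z$ be the matrix with columns $z_1,\dots,z_n$, and define
$$
\tau=(m^\eta/k)^{1/2},\qquad T=\Big\{v\in\mathbb R^n:|v|_2=\tau,\ \sum_i|v_i|/W_i\le1\Big\}.
$$
The set $T$ is symmetric and independent of $Z$.

Suppose that the conclusion fails for some $(\theta,q)$. Then the vector with entries $q_ie_i/n$ has Euclidean norm greater than $\tau$. Scaling it down produces $v\in T$ with
$$
|Zv|_\infty\le\nu .\tag{S9}
$$
We show that w.p.a.1 no $v\in T$ satisfies (S9).

Put $A=m^{\eta/4}$. For every $v\in T$,
$$
|G^\top v|\le A+\tau\Big\{\sum_iG_i^2I(W_i|G_i|>A)\Big\}^{1/2}.
$$
The last term has expectation at most
$$
m^{(1+\eta)/2}\big[\mathbb E\{G_1^2I(W_1|G_1|>A)\}\big]^{1/2},
$$
which tends to zero because all moments are finite. Hence ${\rm gw}(T)=O_{\rm p}(m^{\eta/4})$.

Under Condition 3(a), write $Z={\rm var}(z)^{1/2}X$ with $X$ standard Gaussian. Since ${\rm var}(z)-cI$ is positive semidefinite, Jensen's inequality and (F1) give, for large $n$,
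$$
\mathbb E\|z\|_*\ge c\,\mathbb E\|G\|_*\ge c\{{\rm gw}(\Lambda_s)-d^{1/2}\}\ge ck^{1/2}.
$$
Apply (F3), conditionally on the $\xi_i$, with the norm $\|{\rm var}(z)^{1/2}\cdot\|_*$. This yields
$$
\inf_{v\in T}\|Zv\|_*\ge c\tau k^{1/2}-O_{\rm p}(m^{\eta/4})=cm^{\eta/2}-O_{\rm p}(m^{\eta/4}),
$$
which diverges. But (S9) implies $\|Zv\|_*\le s^{1/2}\nu\le\sqrt2$.

Under Condition 3(b), we have $s=km^{-o(1)}\to\infty$. Let $X$ consist of the first $s-d$ rows of $Z$, rescaled to unit variance. Then (F3) gives
$$
\inf_{v\in T}|Xv|_2\ge(s-d)^{1/2}\tau-O_{\rm p}(m^{\eta/4})=m^{\eta/2-o(1)}-O_{\rm p}(m^{\eta/4}),
$$
which again diverges. But (S9) implies $|Xv|_2\le Cs^{1/2}\nu\le C$.

Under either condition, w.p.a.1 no $v\in T$ satisfies (S9). $\Box$
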